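\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Gaussian Approximation for a High Dimensional Max-Test of Significant Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main result of Hill (2026): under physical dependence, the largest of $p$ marginal regression slopes has a Gaussian approximation while $\ln(p)$ grows like a power of the sample size. We clip the data at a polylogarithmic level, resample one innovation at a time, and apply the trapezoid rule. No high dimensional central limit theorem is invoked. The only results we import are a martingale moment inequality and Nazarov's inequality. The proof covers the whole stated range of dimensions, and a strictly larger one. We also show that the size claim in the accompanying block bootstrap theorem is false as stated, and we prove it for Gaussian multipliers under a lower bound on the block size.
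\end{abstract}

\section{Introduction}\label{sec:intro}

To decide whether any of $p$ covariates predicts a response, one may regress the response on each covariate separately and examine the largest slope. \citet{MQ} study this approach for independent data and fixed $p$. \citet{Hill} allows heterogeneous time series and exponentially large $p$. His main result, Theorem 3.3, states that under the null hypothesis the largest weighted slope is close in Kolmogorov distance to a Gaussian maximum when
\begin{equation}\label{sH}
\ln(p)=o(n^{s_H}),\qquad s_H:=\frac{1}{4(1+\kappa)}\wedge\frac{\lambda}{8+2\lambda}\,\frac{1}{(7/6)\vee(1+\mu)}.
\end{equation}
Here $\mu>1/2$ governs moment growth, $\lambda\ge2$ memory decay, and $\kappa>1/2$ the accuracy of the weights.

The proof given there rests on concentration lemmas in a supplement and on Theorem 3(ii) of \citet{CCW}. That theorem is obtained by $m$-dependent approximation from a further high dimensional central limit theorem, for dependency graphs; see \citet{ZW} for the earlier method of large and small blocks. This route also leaves part of (\ref{sH}) unproved. The cited bound assumes sub-exponential summands, and as applied it contains the term $(\ln p)^{7/6}/n^{\lambda/(24+6\lambda)}$. For $\lambda=4$ and $\mu=\kappa=1$ this term vanishes only if $\ln(p)=o(n^{1/14})$, whereas $s_H=1/8$.

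Recently \citet{JPW} found the optimal rate of Gaussian approximation under physical dependence. Their bound is much sharper than the one we need, but it is stated for strictly stationary processes and its proof takes about sixty pages. Applied directly to the regression scores, whose $q$th moment norms grow like $q^{2\mu}$, it allows $\ln(p)=o(n^{1/(3+4\mu)})$. This does not cover (\ref{sH}) for large $\mu$ and $\lambda$.

We prove the theorem directly, from two observations. First, exchanging one innovation with an independent copy yields an approximate Stein identity for the whole dependent sum. Its remainder is of fourth order by symmetry. Its kernel concentrates because the effect of resampling two innovations is at most twice the smaller of their separate effects. This replaces the reduction to independent blocks, the limit theorem for those blocks, and the comparison of Gaussian laws. Second, clipping the data at a power of $\ln(n)$ removes little mass. One estimate of that mass handles the tails in both the numerator and the denominator of the slopes.

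The tools have known sources. The resampling covariance identity goes back to \citet{Ch08}, and appears in martingale form in \citet{DH}. Controlling a Stein kernel by second derivatives is the idea of \citet{Ch09}. The closest antecedent of our Gaussian step is \citet[Theorem 1.3]{FK}, who obtain a fourth order remainder for functions of independent variables with non-singular covariance. Related arguments without that restriction are in \citet[Lemma A.1]{CCKK22} and \citet{IK}. For independent summands, \citet{CCKK26} use both a trapezoidal expansion and clipping at a logarithmic level. A resampling identity is also one ingredient of \citet{JPW}. Our smoothing is that of \citet{CCK13}. What we add is that these tools combine into a complete proof of a few pages under Hill's assumptions.

Section \ref{sec:test} defines the test and Section \ref{sec:main} states the main result. Section \ref{sec:boot}, on which the main result does not depend, corrects Hill's bootstrap theorem. Section \ref{sec:conc} concludes. Proofs are in the Appendix.

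\medskip
We write $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\|\cdot\|_q$ for the $\mathcal L_q$-norm. Throughout $p=p_n\ge2$, $\ell:=\ln(2p)$, $n$ is large, and
\[
\rho(X,Y):=\sup_c|\Pp(X>c)-\Pp(Y>c)|.
\]
Constants $C$ depend only on those in the hypotheses and may change between uses.

\section{Test Statistic and Bootstrap}\label{sec:test}

The sample is $\{y_t,x_{1,t},\dots,x_{p,t}\}_{t=1}^n$. Put $c_i:=\cov(x_{i,t},y_t)$ and $\sigma_i^2:=\var(x_{i,t})$, and let $\hat c_i$ and $\hat\sigma_i^2$ be their sample versions with divisor $n$. The null hypothesis is $H_0:c_i=0$ for all $i$. The least squares slopes and the test statistic are
\[
\hat\phi_i:=\hat c_i/\hat\sigma_i^2,\qquad T_n:=\max_{i\le p}|\sqrt n\,W_{i,n}\hat\phi_i|.
\]
The weights may depend on the sample. We require non-random $W_i$, uniformly bounded away from $0$ and $\infty$, with
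\begin{equation}\label{W}
\max_{i\le p}|W_{i,n}-W_i|=o_p(1/\ell).
\end{equation}
This is weaker than Hill's rate $o_p(1/(\ln p)^{1+\kappa})$.

For the dependent wild bootstrap, cut $\{1,\dots,n\}$ into consecutive blocks $\mathfrak B_k$ of length $b_n$, the last possibly shorter. Draw iid $\xi_k$ independently of the sample, with mean zero, unit variance and finite fourth moment, and set $\eta_t:=\xi_k$ for $t\in\mathfrak B_k$. Once its $2\times2$ matrix inverse is written out, Hill's bootstrap statistic is
\[
T_n^*:=\max_{i\le p}\left|\frac{W_{i,n}}{\hat\sigma_i^2\sqrt n}\sum_{t=1}^n\eta_t\{(x_{i,t}-\bar x_i)(y_t-\bar y)-\hat c_i\}\right|.
\]
The p-value $\hat p_n$ is the fraction of $\mathcal M_n\to\infty$ draws of $T_n^*$ that are at least $T_n$.

\section{Marginal Screening Under Physical Dependence}\label{sec:main}

\subsection{Physical Dependence}

Let $\{\epsilon_t\}_{t\in\mathbb Z}$ be independent random elements, with an independent copy $\{\epsilon_t'\}$. Each $x_{i,t}$ and $y_t$ is a measurable function of $(\epsilon_t,\epsilon_{t-1},\dots)$, and the function may vary with $i$, $t$ and $n$. Hill's model is the case where $\epsilon_t$ stacks the innovations of all the series. For a function $X$ of the innovations, let $X^{(k)}$ be its value when $\epsilon_k'$ replaces $\epsilon_k$, as in \citet{Wu}, and put $D_kX:=X-X^{(k)}$.

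\begin{assumption}\label{A}\ \\
$a$. \textbf{Dependence}: There are $K<\infty$, $\mu>1/2$ and $\gamma>\lambda\ge2$ such that each $u_t\in\{y_t,x_{1,t},\dots,x_{p,t}\}$ satisfies
\[
\|u_t\|_q\le Kq^\mu,\qquad \|D_{t-m}u_t\|_q\le Kq^\mu(1+m)^{-\gamma}\qquad(q\ge1,\ m\ge0).
\]
$b$. \textbf{Constant moments}: The mean and covariance matrix of $(x_{i,t},y_t)$ do not depend on $t$.\\
$c$. \textbf{Non-degeneracy}: $\sigma_i^2$ and the variance of $n^{-1/2}\sum_{t=1}^n(x_{i,t}-\E x_{i,t})(y_t-\E y_t)$ are bounded away from zero, uniformly in $i$ and large $n$.
\end{assumption}

These conditions are contained in Hill's Assumption 1, with $\gamma$ equal to his $\lambda+\iota$.

\begin{remark}
Hill's Assumption 1 speaks of dependence of ``some'' moment order. In his Section 3.1, however, the decay factor is common to all orders, and his proofs let the order tend to infinity. This is condition ($a$).

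No single order $q$ would suffice. Take independent random signs $y_t$ and independent integers $N_{i,t}$ with $\Pp(N_{i,t}>m)=(1+m)^{-\theta}$, where $\theta>q\lambda$. Let $I_{i,t}$ indicate that $N_{i,t-m}>m$ for some $m\ge1$, let $\pi:=\E I_{i,t}\in(0,1)$, and set $x_{i,t}:=y_t(I_{i,t}-\pi)$. These data are bounded and stationary, $H_0$ holds, and $\|D_{t-m}x_{i,t}\|_q\le C(1+m)^{-\theta/q}$. Condition ($c$) holds because the $I_{i,t}$ are non-negatively correlated. If $p=\lceil n^{\theta+1}\rceil$, then with probability tending to one some $N_{i,0}$ exceeds $n$, and for that $i$ we have $\hat\phi_i=1/(1-\pi)$. So $T_n$ is at least of order $\sqrt n$, while the Gaussian maximum is $O_p(\sqrt{\ln n})$.
\end{remark}

\subsection{Main Results}

Neither $T_n$ nor $T_n^*$ changes when a series is shifted, so we take $\E x_{i,t}=\E y_t=0$. Put $w_i:=W_i/\sigma_i^2$, and define the score vector and its Gaussian counterpart by
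\[
S_i:=\frac{w_i}{\sqrt n}\sum_{t=1}^n x_{i,t}y_t,\qquad \Sigma:=\cov(S),\qquad Z\sim\mathcal N(0,\Sigma).
\]
The matrix $\Sigma$ may be singular. With $\nu:=\mu\vee1$, our condition on the dimension is
\begin{equation}\label{dim}
\ln(p)=O(n^s)\ \text{ for some } s>0 \text{ with }\ \frac1s>\max\left\{5+\frac{6\mu}{\lambda},\ 1+2\nu+\frac{2\mu}{\lambda-1}\right\}.
\end{equation}
Let $M:=(\ln n)^{2\nu}$, write $\tilde u:=(-M)\vee(u\wedge M)$ for $u$ clipped at $M$, and set
\begin{equation}\label{zF}
z_{i,t}:=w_i(\tilde x_{i,t}\tilde y_t-\E\tilde x_{i,t}\tilde y_t),\qquad F:=\frac1{\sqrt n}\sum_{t=1}^nz_t\in\mathbb R^p.
\end{equation}
The first lemma reduces $T_n$ to this sum.

\begin{lemma}\label{lm:lin}
Under Assumption \ref{A}, (\ref{W}), (\ref{dim}) and $H_0$,
\[
T_n=\{1+o_p(1/\ell)\}|F|_\infty+o_p(\ell^{-1/2}).
\]
\end{lemma}

The second is a finite sample bound for an arbitrary sum and an arbitrary Gaussian target.

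\begin{lemma}\label{lm:gauss}
Let $z_t\in\mathbb R^p$ be any centered, square integrable functions of $(\epsilon_t,\epsilon_{t-1},\dots)$, and let $F=n^{-1/2}\sum_{t=1}^nz_t$. Suppose $r\ge2$, $\ell\le Kr$, and $\|D_{t-m}z_{i,t}\|_{2r}\le\delta_m$ for all $i,t,m$. Put
\[
A:=\sum_{m\ge0}\delta_m,\qquad B:=\sum_{j,m\ge0}\delta_j\wedge\delta_m.
\]
Then for any $Z\sim\mathcal N(0,\Sigma)$ with $\min_i\Sigma_{ii}\ge1/K$,
\[
\rho(|F|_\infty,|Z|_\infty)\le C\left\{\ell^2|\cov(F)-\Sigma|_\infty+\ell^2AB\sqrt{r/n}\right\}^{1/3}+C\left\{\ell^5A^4/n\right\}^{1/5}.
\]
\end{lemma}

Together they give the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{A}, (\ref{W}), (\ref{dim}) and $H_0$, we have $\rho(T_n,|Z|_\infty)\to0$. Moreover, (\ref{sH}) implies (\ref{dim}) for all $\mu>1/2$, $\kappa>1/2$ and $\lambda\ge2$.
\end{theorem}

\begin{remark}
This contains \citet[Theorem 3.3]{Hill}. That statement displays only the marginal laws of the Gaussian vector, and it omits the factors $W_i$, although its proof carries them in the score. The Gaussian vector has to have the covariance of the weighted score, as here. Otherwise doubling all weights would contradict the theorem.
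\end{remark}

\section{Bootstrap Theory}\label{sec:boot}

Let $b_n\asymp n^b$ with $0<b<1/3$. Under additional conditions on the covariances of the scores (his Assumption 2), \citet[Theorem 4.4]{Hill} asserts correct asymptotic size and consistency whenever $\ln(p)=o(n^{s_H}\wedge n^{(1-3b)/2})$. The size claim fails, because these conditions allow blocks much shorter than $\ln(p)$.

\begin{proposition}\label{prop:ce}
Let $y_t$ be random signs and $e_t,u_{i,t}$ standard normal, all independent, and let $x_{i,t}:=y_t(e_t+u_{i,t}-u_{i,t-1})$. Take unit weights, normal multipliers, $b=1/20$ and $p=\lceil\exp(n^{1/10})\rceil$. Then $H_0$ and the hypotheses of \citet[Theorem 4.4]{Hill} hold, but $\Pp(\hat p_n<\alpha)\to0$ for every $\alpha\in(0,1)$.
\end{proposition}

A lower bound on $b$ repairs the claim.

\begin{theorem}\label{thm:boot}
Let Assumption \ref{A}, (\ref{W}) and (\ref{dim}) hold, and let $\alpha\in(0,1)$.\\
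$a$. Under $H_0$, if $\xi_k\sim\mathcal N(0,1)$ and $2s<b<1-(6+4\mu/\lambda)s$, then $\Pp(\hat p_n<\alpha)\to\alpha$.\\
$b$. If $\liminf_n\max_i|c_i|>0$, then $\Pp(\hat p_n<\alpha)\to1$.
\end{theorem}

\begin{remark}
Part ($b$) contains Hill's consistency claim. Part ($a$) is restricted to normal multipliers. For these it suffices to add $\ln(p)=O(b_n^{1/3})$ to his conditions. Indeed, take $s:=s_H\wedge(1-3b)/2\wedge b/3$. Then $3s\le b\le(1-2s)/3$, so $s\le1/11$, and it is enough that $1/s>8+6\mu/\lambda$. This is clear if $\lambda>2\mu$. Otherwise $1/s-6\mu/\lambda\ge3+\lambda+8/\lambda>8$.
\end{remark}

\section{Conclusion}\label{sec:conc}

Clipping and one resampling identity give the Gaussian approximation for the max-test, without strict stationarity and without restrictions on dependence across covariates. We do not claim that (\ref{dim}) or the block condition $b>2s$ is optimal. We have not treated the average statistic, the parametric bootstrap or local power.

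\appendix
\numberwithin{equation}{section}
\section{Appendix: Technical Proofs}

We use two published inequalities. Martingale differences $Y_k$ satisfy $\|\sum_kY_k\|_q^2\le(q-1)\sum_k\|Y_k\|_q^2$ for $q\ge2$ \citep{Rio}. By Nazarov's inequality \citep[Lemma A.1]{CCK17}, applied to $(Z,-Z)$, a centered Gaussian vector $Z\in\mathbb R^p$ with variances bounded away from zero satisfies
\begin{equation}\label{naz}
\sup_c\Pp(c<|Z|_\infty\le c+\varepsilon)\le C\varepsilon\sqrt\ell\qquad(\varepsilon>0).
\end{equation}

Write $\E_k:=\E(\cdot\mid\epsilon_k,\epsilon_{k-1},\dots)$, and let sequences indexed by a lag vanish at negative lags. For an integrable function $X$ of the innovations, $X-\E X$ is the sum of the martingale differences $\E_kX-\E_{k-1}X=\E_kD_kX$. Also $\sum_k(\sum_{t\in I}a_{t-k})^2\le|I|(\sum_ma_m)^2$ for $a_m\ge0$ and finite $I$. Hence
\begin{equation}\label{mom}
\|D_kX\|_q\le\sum_{t\in I}a_{t-k}\ \text{ for all }k\quad\Longrightarrow\quad\|X-\E X\|_q\le\sqrt{q|I|}\sum_ma_m.
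\end{equation}
Maxima are handled by $\|\max_{j\le N}|X_j|\|_q\le N^{1/q}\max_j\|X_j\|_q$, which costs only a constant when $\ln(N)=O(q)$.

\bigskip
\noindent\textbf{Proof of Lemma \ref{lm:lin}.} Put $r:=n^s$, so that $\ln(pn)=O(r)$.

\medskip
\textbf{Step 1 (the clipped series).} Expanding the exponential shows that the bounds $\|u\|_q\le Kq^\nu$, $q\ge1$, imply for some $\omega>0$
\begin{equation}\label{tail}
\E\exp(2\omega|u|^{1/\nu})\le C,\qquad\text{hence}\qquad\Pp(|u|>M/2)\le Ce^{-\omega(\ln n)^2}.
\end{equation}
Thus $\|u_t-\tilde u_t\|_4\le Cn^{-2}$ for each of our series. Also $y_t=\tilde y_t$ for all $t\le n$ with probability tending to one, and we work on this event when comparing sample quantities.

Clipping is $1$-Lipschitz and bounded by $M$. So if $X_t$ is any of $\tilde x_{i,t}$, $\tilde y_t$, $\tilde x_{i,t}^2$, $\tilde x_{i,t}\tilde y_t$ or $z_{i,t}$, then
\begin{equation}\label{delta}
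\|D_{t-m}X_t\|_{2r}\le\delta_m:=CM^2\min\{1,r^\mu(1+m)^{-\gamma}\}.
\end{equation}
For this sequence $A=\sum_m\delta_m$ and $B=\sum_m(2m+1)\delta_m$. Splitting the sums at $m=r^{\mu/\gamma}$ and using $\gamma>\lambda\ge2$ gives $A\le CM^2r^{\mu/\lambda}$ and $B\le CM^2r^{2\mu/\lambda}$. By (\ref{dim}),
\begin{equation}\label{AB}
M\le A\le B\qquad\text{and}\qquad ABr^{5/2}=o(\sqrt n).
\end{equation}

\textbf{Step 2 (the mass removed).} We claim
\begin{equation}\label{U}
U:=\max_{i\le p}\frac1{\sqrt n}\sum_{t=1}^n|x_{i,t}-\tilde x_{i,t}|=o_p(M^{-2}r^{-1/2}).
\end{equation}
Let $h:=\lceil r^{\mu/(\lambda-1)}\rceil$ and $\check x_{i,t}:=\E(x_{i,t}\mid\epsilon_t,\dots,\epsilon_{t-h+1})$. Revealing the earlier innovations one at a time gives
\[
\|x_{i,t}-\check x_{i,t}\|_r\le\sum_{m\ge h}\|D_{t-m}x_{i,t}\|_r\le Cr^\mu h^{1-\gamma}\to0.
\]
So $\max_{i,t}|x_{i,t}-\check x_{i,t}|\le1$ with probability tending to one, and in that case
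\[
|x_{i,t}-\tilde x_{i,t}|\le v_{i,t}:=|\check x_{i,t}|\,\mathbf 1\{|\check x_{i,t}|>M/2\}.
\]
By Jensen's inequality (\ref{tail}) applies to $\check x_{i,t}$, so Cauchy--Schwarz gives $\E\exp(\omega v_{i,t}^{1/\nu})\le1+1/n$. For fixed $i$, the $v_{i,t}$ are independent as $t$ runs through a residue class $J\subset\{1,\dots,n\}$ modulo $h$. Therefore
\[
\Pp\Big(\sum_{t\in J}v_{i,t}^{1/\nu}>Cr\Big)\le e^{1-\omega Cr}.
\]
For large $C$, the union of these events over the $ph$ pairs $(i,J)$ has vanishing probability. Outside it $\sum_{t=1}^nv_{i,t}\le h(Cr)^\nu$ for every $i$, because $\nu\ge1$. Thus $U=O_p(hr^\nu/\sqrt n)$, and (\ref{dim}) gives (\ref{U}).

\medskip
\textbf{Step 3 (the slopes).} Put $\tau:=A\sqrt{r/n}$. By (\ref{mom}) and Step 1, the sample means of $\tilde x_{i,t}$, $\tilde y_t$, $\tilde x_{i,t}^2$ and $\tilde x_{i,t}\tilde y_t$ are within $O_p(\tau)$ of $0$, $0$, $\sigma_i^2$ and $c_i$, uniformly in $i$. By (\ref{AB}), both $\tau$ and $\sqrt n\tau^2$ are $o(1/r)$. Clipping $x_{i,t}$ changes $\hat c_i$ by at most $2MU/\sqrt n$, and $\hat\sigma_i^2$ by at most $4MU/\sqrt n+U^2$. Hence, uniformly in $i$,
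\begin{equation}\label{lin}
w_i\sqrt n(\hat c_i-c_i)=F_i+o_p(r^{-1/2}),\qquad\hat\sigma_i^2=\sigma_i^2+o_p(1/r).
\end{equation}
So far $H_0$ has not been used. Finally $\sqrt nW_{i,n}\hat\phi_i=R_iw_i\sqrt n\,\hat c_i$, where $R_i:=W_{i,n}\sigma_i^2/(W_i\hat\sigma_i^2)=1+o_p(1/\ell)$ uniformly in $i$. Now set $c_i=0$. $\blacksquare$

\bigskip
For Lemma \ref{lm:gauss} we need the following standard smoothing argument. Write $[g]_m:=\sup_x\sum_{i_1,\dots,i_m}|\partial_{i_1}\cdots\partial_{i_m}g(x)|$.

\begin{lemma}\label{lm:smooth}
Let $Z$ be as in Lemma \ref{lm:gauss}. Suppose an integrable random vector $F$ satisfies
\[
\left|\E\{F^\top\nabla g(F)-\langle\Sigma,\nabla^2g(F)\rangle\}\right|\le\Delta_2[g]_2+\Delta_4[g]_4
\]
for all smooth $g$ with bounded derivatives. Then $\rho(|F|_\infty,|Z|_\infty)\le C(\ell^2\Delta_2)^{1/3}+C(\ell^5\Delta_4)^{1/5}$.
\end{lemma}

\noindent\textbf{Proof.} Fix $c$ and $\varepsilon>0$. Put $\beta:=\ell/\varepsilon$, $P(x):=\sum_i(e^{\beta x_i}+e^{-\beta x_i})$ and $\Psi:=\beta^{-1}\ln P$, so that $|x|_\infty\le\Psi(x)\le|x|_\infty+\varepsilon$. Let $\chi$ be a fixed smooth function that decreases from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$. Then $f:=\chi((\Psi-c)/\varepsilon)$ satisfies
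\[
\mathbf 1\{|x|_\infty\le c\}\le f(x)\le\mathbf 1\{|x|_\infty\le c+2\varepsilon\}.
\]
The $m$th partial derivatives of $P$ have absolute sum at most $\beta^mP$. The chain rule therefore gives $[\Psi]_m\le C\beta^{m-1}$, and then $[f]_m\le C\varepsilon^{-m}\ell^{m-1}$, for $1\le m\le4$.

Let $g_u(x):=\E f(\sqrt u\,x+\sqrt{1-u}\,Z)$. By Gaussian integration by parts,
\[
\frac{d}{du}\E g_u(F)=\frac1{2u}\E\{F^\top\nabla g_u(F)-\langle\Sigma,\nabla^2g_u(F)\rangle\}.
\]
Since $[g_u]_m\le u[f]_m$ for $m\ge2$, integrating over $(0,1)$ gives $|\E f(F)-\E f(Z)|\le\Delta_2[f]_2+\Delta_4[f]_4$. With (\ref{naz}),
\[
\rho(|F|_\infty,|Z|_\infty)\le C\left(\varepsilon\sqrt\ell+\varepsilon^{-2}\ell\Delta_2+\varepsilon^{-4}\ell^3\Delta_4\right).
\]
Let $\varepsilon\sqrt\ell$ decrease to $(\ell^2\Delta_2)^{1/3}\vee(\ell^5\Delta_4)^{1/5}$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lm:gauss}.} Assume $B<\infty$, and define
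\[
V_k:=\E(D_kF\mid\epsilon_k',\epsilon_k,\epsilon_{k-1},\dots),\qquad\Gamma:=\frac12\sum_{k\le n}V_k(D_kF)^\top.
\]
Every coordinate of $D_kF$ and of $V_k$ has $\mathcal L_{2r}$-norm at most $d_k:=n^{-1/2}\sum_{t=1}^n\delta_{t-k}$. We have $d_k\le A/\sqrt n$ and $\sum_kd_k=A\sqrt n$, so the series for $\Gamma$ converges in $\mathcal L_r$.

\medskip
\textbf{Step 1 (a Stein identity).} Let $G$ be a square integrable function of $\{\epsilon_t\}$. Swapping $\epsilon_k$ and $\epsilon_k'$ preserves the joint law, changes the sign of $V_k$, and interchanges $G$ and $G^{(k)}$. Hence
\[
\tfrac12\E(V_kD_kG)=\E(V_kG)=\E\{(\E_kF-\E_{k-1}F)G\},
\]
where the second equality integrates out $\epsilon_k'$. Summing over $k$,
\begin{equation}\label{covid}
\E(FG)=\frac12\sum_k\E(V_kD_kG).
\end{equation}
Taking $G=F_j$ shows that $\E\Gamma=\cov(F)$.

Now put $\varphi_k(u):=V_k^\top\nabla g(F^{(k)}+uD_kF)$. Taking $G=\partial_ig(F)$ in the $i$th coordinate of (\ref{covid}) and summing over $i$ gives
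\[
\E F^\top\nabla g(F)=\frac12\sum_k\E\{\varphi_k(1)-\varphi_k(0)\}.
\]
By the trapezoid rule,
\[
\left|\varphi_k(1)-\varphi_k(0)-\frac{\varphi_k'(0)+\varphi_k'(1)}2\right|\le\frac{\sup|\varphi_k'''|}{12}\le[g]_4|V_k|_\infty|D_kF|_\infty^3.
\]
The same swap turns $\varphi_k'(0)$ into $\varphi_k'(1)=V_k^\top\nabla^2g(F)D_kF$, so the two have equal means. Therefore
\begin{equation}\label{stein}
\left|\E\{F^\top\nabla g(F)-\langle\Gamma,\nabla^2g(F)\rangle\}\right|\le C[g]_4\sum_kd_k^4\le C[g]_4A^4/n.
\end{equation}

\textbf{Step 2 (concentration of $\Gamma$).} The matrix $\Gamma$ is a function of the independent pairs $(\epsilon_l,\epsilon_l')$. Let $\bar D_l$ denote the change when the $l$th pair is resampled. Then $\bar D_lD_kz_{i,t}$ is a difference of two variables distributed as $D_kz_{i,t}$. If $l\ne k$, regrouping its four terms makes it a difference of two variables distributed as $D_lz_{i,t}$. So for all $k$ and $l$,
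\[
\|\bar D_lD_kF_i\|_{2r}\le\frac2{\sqrt n}\sum_{t=1}^n\delta_{t-k}\wedge\delta_{t-l}.
\]
The same bound holds for $\bar D_lV_{k,i}$, which is zero for $l>k$ and is a conditional expectation of $\bar D_lD_kF_i$ for $l\le k$. Change the two factors in each term of $\Gamma_{ij}$ in turn and apply H\"older's inequality:
\[
\|\bar D_l\Gamma_{ij}\|_r\le\frac{2A}n\sum_{t=1}^n\sum_{m\ge0}\delta_m\wedge\delta_{t-l}.
\]
By (\ref{mom}), applied to the pairs, $\|\Gamma_{ij}-\E\Gamma_{ij}\|_r\le2AB\sqrt{r/n}$. Hence
\[
\E|\Gamma-\Sigma|_\infty\le|\cov(F)-\Sigma|_\infty+CAB\sqrt{r/n}.
\]
In view of (\ref{stein}), Lemma \ref{lm:smooth} applies with $\Delta_2=\E|\Gamma-\Sigma|_\infty$ and $\Delta_4=CA^4/n$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:main}.} Take $z_t$ and $F$ from (\ref{zF}), and $r=n^s$. H\"older's inequality and Assumption \ref{A}.a with $q=4$ give
\begin{equation}\label{L2}
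\|D_{t-m}z_{i,t}\|_2\le C(1+m)^{-\gamma},
\end{equation}
so $\|F_i\|_2\le C$ by (\ref{mom}). Under $H_0$ the bound $\|u_t-\tilde u_t\|_4\le Cn^{-2}$ yields $\|F_i-S_i\|_2\le C/n$. Thus $|\cov(F)-\Sigma|_\infty\le C/n$ and $\Sigma_{ii}\le C$. Lemma \ref{lm:gauss}, with (\ref{delta}) and (\ref{AB}), now gives $\rho(|F|_\infty,|Z|_\infty)\to0$.

Since $|Z|_\infty=O_p(\sqrt\ell)$, the same is true of $|F|_\infty$, and Lemma \ref{lm:lin} becomes $T_n=|F|_\infty+o_p(\ell^{-1/2})$. By (\ref{naz}),
\begin{equation}\label{pert}
\rho(T_n,|Z|_\infty)\le\rho(|F|_\infty,|Z|_\infty)+\Pp\left(\big|T_n-|F|_\infty\big|>\varepsilon\right)+C\varepsilon\sqrt\ell.
\end{equation}
Letting $\varepsilon\sqrt\ell\to0$ slowly enough proves the first claim.

For the second we show that $s=s_H$ is admissible in (\ref{dim}). Since $\mu,\kappa>1/2$,
\[
\frac1{s_H}>6\qquad\text{and}\qquad\frac1{s_H}\ge2+2\mu+\frac8\lambda+\frac{8\mu}\lambda.
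\]
The last expression exceeds $1+2\nu+2\mu/(\lambda-1)$, because $1+2\nu\le2+2\mu$ and $\lambda-1\ge\lambda/2$. If $\lambda\ge6\mu$, then $5+6\mu/\lambda\le6<1/s_H$. If $\lambda<6\mu$, then $2\mu+8/\lambda>\lambda/3+8/\lambda>3$, and again $1/s_H>5+6\mu/\lambda$. $\blacksquare$

\bigskip
The proof of the main result is now complete. The remaining proofs concern Section \ref{sec:boot}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:boot}.} Keep the notation of the proof of Lemma \ref{lm:lin}. With $\hat z_{i,t}:=w_i\{(x_{i,t}-\bar x_i)(y_t-\bar y)-\hat c_i\}$ we have $T_n^*=\max_i|R_in^{-1/2}\sum_t\eta_t\hat z_{i,t}|$.

\medskip
\textbf{Claim (a).} The upper bound on $b$ gives $A^2r\sqrt{b_n/n}=o(r^{-2})$. Since $\hat z_{i,t}$ is linear in the series $x_i$, we may split it according to $x_i=\tilde x_i+(x_i-\tilde x_i)$. The second part contributes at most $CMU\max_k|\xi_k|=o_p(r^{-1/2})$ to the normalized multiplier sum. The first part is $z_{i,t}+O_p(M\tau)$, uniformly in $i$ and $t$. Given the data, the normalized multiplier sums of these errors are Gaussian with standard deviations $O_p(M\tau\sqrt{b_n})$, so their maximum is $O_p(M\tau\sqrt{rb_n})=o_p(r^{-1/2})$. Thus, without using $b>2s$,
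\begin{equation}\label{bootlin}
T_n^*=\{1+o_p(1/\ell)\}|F^*|_\infty+o_p(\ell^{-1/2}),\qquad F^*:=\sum_k\xi_kQ_k,\quad Q_k:=\frac1{\sqrt n}\sum_{t\in\mathfrak B_k}z_t.
\end{equation}

Given the data, $F^*\sim\mathcal N(0,\hat\Sigma)$ with $\hat\Sigma:=\sum_kQ_kQ_k^\top$. By (\ref{mom}), $\|Q_{k,i}\|_{2r}\le A\sqrt{2rb_n/n}$, whence $\|D_l\hat\Sigma_{ij}\|_r\le CA\sqrt{rb_n}\,n^{-1}\sum_t\delta_{t-l}$. A second use of (\ref{mom}) gives
\[
\E|\hat\Sigma-\E\hat\Sigma|_\infty\le CA^2r\sqrt{b_n/n}=o(r^{-2}).
\]
By (\ref{L2}) and orthogonality of martingale differences, $|\E z_{i,t}z_{j,t+m}|\le C(1+m)^{-\gamma}$. At most $mn/b_n$ pairs $(t,t+m)$ straddle a block boundary, and $\gamma>2$. So $|\E\hat\Sigma-\cov(F)|_\infty\le C/b_n=o(r^{-2})$, and altogether $|\hat\Sigma-\Sigma|_\infty=o_p(\ell^{-2})$.

By Gaussian integration by parts, Lemma \ref{lm:smooth} applies conditionally to $F^*$ with $\Delta_2=|\hat\Sigma-\Sigma|_\infty$ and $\Delta_4=0$. Let $G_n$ be the distribution function of $|Z|_\infty$, which is continuous. Using (\ref{bootlin}) and arguing conditionally as in (\ref{pert}), the conditional distribution function of $T_n^*$ is uniformly within $o_p(1)$ of $G_n$. As $\mathcal M_n\to\infty$, we get $\hat p_n=1-G_n(T_n)+o_p(1)$, which is asymptotically uniform by Theorem \ref{thm:main}.

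\medskip
\textbf{Claim (b).} By (\ref{lin}) and $|F|_\infty=O_p(\sqrt n\tau)$, the ratio $T_n/\sqrt n$ is bounded away from zero with probability tending to one. Define $\hat Q_k$ like $Q_k$, with $\hat z_t$ in place of $z_t$. By Cauchy--Schwarz, $\sum_k\hat Q_{k,i}^2\le Cb_nM^2\hat\sigma_i^2$. Symmetrize the $\xi_k$ and apply Hoeffding's inequality to the random signs. Given the data, this yields
\[
\E\Big|\sum_k\xi_k\hat Q_k\Big|_\infty\le CM\sqrt{\ell b_n}\,\max_i\hat\sigma_i\;\E\max_k|\xi_k|.
\]
Here $\E\max_k|\xi_k|\le C(n/b_n)^{1/4}$, $s<1/5$ and $b<1/3$, so $T_n^*=o_p(\sqrt n)$. Hence $\E\hat p_n=\Pp(T_n^*\ge T_n)\to0$. $\blacksquare$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:ce}.} The data are stationary, sub-Gaussian and $1$-dependent, with $\sigma_i^2=3$ and $x_{i,t}y_t=e_t+u_{i,t}-u_{i,t-1}$. So $H_0$ holds, and we may take $\mu=\kappa=1$ and $\lambda=4$, for which $s_H\wedge(1-3b)/2=1/8>1/10$. The normalized sums of the scores $(y_t,x_{i,t}y_t)$ and $(y_t,x_{j,t}y_t)$ have cross-covariance $I_2+O(1/n)$, uniformly in $i$ and $j$. This gives non-degeneracy and the common limit required in Hill's Assumption 2.

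Since $3S_i=n^{-1/2}(\sum_te_t+u_{i,n}-u_{i,0})$, we have $|Z|_\infty=O_p(1)$, and so $T_n=O_p(1)$ by Theorem \ref{thm:main}. With $s=1/10$ the upper bound on $b$ in Theorem \ref{thm:boot} holds, so (\ref{bootlin}) is valid. By (\ref{U}), uniformly in $i$,
\[
3F_i^*=\frac1{\sqrt n}\sum_t\eta_te_t+\frac1{\sqrt n}\sum_t\eta_t(u_{i,t}-u_{i,t-1})+o_p(1).
\]
The first term is $O_p(1)$. Given the multipliers, the second terms are independent across $i$ and Gaussian, with common variance at least $n^{-1}\sum_k(\xi_{k+1}-\xi_k)^2=\{2+o_p(1)\}/b_n$. Their maximum is therefore at least of order $\sqrt{\ell/b_n}\to\infty$. Hence $\E\hat p_n=\Pp(T_n^*\ge T_n)\to1$. $\blacksquare$

\end{document}
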